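# Proximity theorems for cutting-plane relaxations

Claude

*Autonomous unpublished manuscript*

Let $A$ be a nonzero integral matrix with $n$ columns and largest absolute subdeterminant $\Delta$. We ask how far the optimal solutions of $\max\{wx: Ax\le b\}$ can move, in the maximum norm, while Chvátal cuts are added and the relaxation remains feasible. After $t$ rounds of arbitrarily selected cuts the distance is at most $tn\Delta$, which is sharp up to a factor $n/(n-1)$. If each round adds all cuts, the distance is at most $n^{O(n)}\Delta$, and also $O(n^{14}\Delta^3)$, however many rounds are made. Thus, in fixed dimension, the proximity and sensitivity theorems of Cook, Gerards, Schrijver and Tardos extend to every Chvátal closure with the same linear dependence on $\Delta$. The refinement of their proximity bound in terms of circuits does not extend: already in dimension three, the distance can be quadratic in the size of the circuits.

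*Key words:* Integer Linear Programming, Proximity, Chvátal Closure, Subdeterminants, Circuits.

## 1. Introduction

Where does the optimum of a linear program go while cutting planes are being added? Cook, Gerards, Schrijver and Tardos [6] proved that it ends near where it starts: the linear and integer optima are within distance $n\Delta$. Later work has improved the constant [3] and studied circuit measures in place of $\Delta$ [12], but we know of no study of the relaxations produced along the way. One can apply the theorem of [6] to the enlarged system. However, the available bound on its coefficients grows by a factor $n$ in each round ([6, Section 3], [10, Corollary 3]), so the resulting estimate is exponential in the number of rounds.

We show that the answer depends on whether all cuts are added. Selected cuts can move the optimum arbitrarily far, but only at a linear rate (Theorem 2). For complete rounds the distance is linear in $\Delta$ in fixed dimension, and polynomial in $n$ and $\Delta$ in general, independently of the number of rounds (Theorem 10). This is the main result. It rests on a trade-off: the longer a circuit is, the smaller are the subdeterminants of the constraints parallel to it, and the sooner cuts stop moving the optimum along it. Circuit lengths alone give only a quadratic bound, which is attained (Theorem 12). For simplicial cones we also obtain a dimension-free bound, valid for split closures too (Theorem 13).

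All polyhedra are rational. Throughout, $A$ is a nonzero integral $m\times n$ matrix, $\Delta$ is the largest absolute value of its subdeterminants, and $P=\{x:Ax\le b\}$. For a nonempty polyhedron $Q\subseteq P$ we write $\operatorname{prox}(P,Q)\le r$ if, for every $w$ bounded above on $P$, each maximizer of $wx$ over either polyhedron is within $l_\infty$-distance $r$ of a maximizer over the other. With $P_I$ denoting the integer hull, [6, Theorem 1] gives $\operatorname{prox}(P,P_I)\le n\Delta$ when $P_I\ne\emptyset$.

If $c$ is integral and $cx\le\beta$ is valid for a polyhedron $S$, then $cx\le\lfloor\beta\rfloor$ is a *Chvátal cut* of $S$. Imposing all such cuts gives the *Chvátal closure*, and doing so $t$ times gives $S^{(t)}$. The *rank* of $S$ is the least $t$ with $S^{(t)}=S_I$. We need three facts.

(a) The closure is determined by finitely many cuts, and $S^{(t)}\cap F\subseteq F^{(t)}$ for each face $F$ of $S$ (Schrijver [15]).

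(b) The largest rank $\gamma_n$ of a polyhedron without integral points, in at most $n$ variables, is finite and at most $n^{O(n)}$ (Cook, Coullard and Turán [5]; see [10, Section 2]).

(c) If an affine map with integral coefficients sends $S$ into $R$, it sends $S^{(t)}$ into $R^{(t)}$. This holds because a Chvátal cut of $R$ pulls back to one of $S$.

Let $H$ be an integral matrix with $n$ columns and rank $n$. An *$H$-polyhedron* is given by inequalities whose left-hand sides are some of the rows of $H$ and $-H$. A *circuit* of $H$ is an integral vector with relatively prime components that is orthogonal to $n-1$ linearly independent rows. Let $\kappa(H)$ be the maximum of $\|Hg\|_\infty$ over circuits $g$, and $D(H)$ the largest absolute $n\times n$ subdeterminant. Cramer's rule gives $1\le\kappa(H)\le D(H)$. Appending an identity matrix below $A$ gives a matrix $\hat A$ with $D(\hat A)=\Delta$.

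We use the decomposition from the proof of [6, Theorem 1]. Any $u\in\mathbb R^n$ is a sum $\sum\lambda_jg^j$ of at most $n$ positive multiples of circuits, such that each nonzero component of $Hg^j$ has the sign of the corresponding component of $Hu$. We call this sum *conformal*. If $x$ and $x+u$ lie in an $H$-polyhedron $S$, then

$$x+\sum\mu_jg^j\in S\quad\text{whenever } 0\le\mu_j\le\lambda_j \text{ for all } j.\tag{1}$$

## 2. Cuts of bounded depth

Proximity follows if a relaxation allows a small step along each long circuit segment of $P$.

**Lemma 1.** *Suppose $P$ is an $H$-polyhedron, $Q\subseteq P$ is a nonempty polyhedron, and $\rho>0$. Assume that for all $x\in Q$ and all circuits $g$ of $H$, the conditions $x+\lambda g\in P$ and $\lambda\|g\|_\infty\ge\rho$ imply $x+\varepsilon g\in Q$ for some $\varepsilon>0$. Then $\operatorname{prox}(P,Q)\le n\rho$.*

**Proof.** Let $v$ and $x$ maximize $w$ over $P$ and $Q$, respectively, and write $v-x=\sum\lambda_jg^j$ conformally. Since $v-\lambda_jg^j\in P$, we have $wg^j\ge0$. Choose $\mu_j\in[0,\lambda_j]$ with largest sum subject to $x^*=x+\sum\mu_jg^j\in Q$. By (1), $x^*+(\lambda_j-\mu_j)g^j\in P$, so maximality gives $(\lambda_j-\mu_j)\|g^j\|_\infty<\rho$ for all $j$. Hence $\|v-x^*\|_\infty\le n\rho$.

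As $wx^*\ge wx$, the point $x^*$ is optimal over $Q$ and $wx^*=wx$. Therefore $x+(v-x^*)$, which lies in $P$ by (1), is optimal over $P$ and within $n\rho$ of $x$. □

Say that $Q$ has *depth* $t$ if there are polyhedra $P=Q_0,Q_1,\dots,Q_t=Q$ such that each $Q_i$ arises from $Q_{i-1}$ by adding finitely many of its Chvátal cuts.

**Theorem 2.** *If $Q$ is nonempty and has depth $t\ge1$, then $\operatorname{prox}(P,Q)\le tn\Delta$.*

**Proof.** Let $x\in Q$, let $g$ be integral, and suppose $x+\lambda g\in Q_{i-1}$ with $\lambda\ge1$. Consider a cut $cy\le\lfloor\beta\rfloor$ added in round $i$. If $cg\le0$, it holds on the whole ray from $x$ in direction $g$. Otherwise $cg\ge1$, and
$$c(x+(\lambda-1)g)\le\beta-1<\lfloor\beta\rfloor.$$
So $x+\lambda'g\in Q_i$ for some $\lambda'>\lambda-1$. Repeating this for $i=1,\dots,t$ shows that, for integral $g$,

$$x\in Q,\quad x+tg\in P\quad\Longrightarrow\quad x+\varepsilon g\in Q\ \text{ for some }\varepsilon>0.\tag{2}$$

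The circuits of $\hat A$ satisfy $\|g\|_\infty\le\Delta$, so Lemma 1 applies with $\rho=t\Delta$. □

The bound is nearly attained for all $t$, $\Delta$ and $n\ge2$. Fix a rational $\beta\in(0,1)$, write $y=x_n-\Delta(x_1+\dots+x_{n-1})$, and let $P$ be given by $0\le y\le\beta$ and $x_j\ge0$ for $j<n$. Once $x_j\ge(i-1)y$ is valid, so is $iy-x_j\le\beta$, which yields the cut $x_j\ge iy$. Add only these cuts. After $t$ rounds, the unique maximizer of $tny-\sum_{j<n}x_j$ has $y=\beta$ and $x_j=t\beta$ for $j<n$. Its last coordinate has moved by $\beta t(n-1)\Delta$.

## 3. Cross-sections along circuits

In this example the optimum escapes because the constraint $y\le\beta$, parallel to its motion, is never rounded. We now study such constraints in general. The first lemma uses an exchange in the manner of Graver [14]; compare also [10, Theorem 9].

**Lemma 3.** *Let $S\subseteq\mathbb R^n$ be an $H$-polyhedron. Each $y\in S_I$ is a convex combination of integral points of $S$, any two of which differ by a sum $\sum\mu_jg^j$ of at most $n$ circuits with coefficients $0\le\mu_j\le1$.*

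**Proof.** Adding bounds on all components of $Hx$, we may assume that $S$ is bounded. Choose a convex combination $y=\sum\alpha_zz$ of its integral points that minimizes $\sum\alpha_z\|Hz\|_2^2$. Suppose $\alpha_z,\alpha_{z'}>0$ and a conformal sum $z'-z=\sum\mu_jg^j$ has $\mu_1>1$. By (1), we can move a small weight $\varepsilon$ from $z$ to $z+g^1$ and from $z'$ to $z'-g^1$. This preserves $y$ and lowers the minimized sum by $2\varepsilon\,(Hg^1)\cdot H(z'-z-g^1)>0$, a contradiction. □

Let $g$ be a circuit of $H$, and make a unimodular change of variables so that $g$ is the last unit vector. Write $\bar x$ for $x$ with its last coordinate deleted. The rows of $H$ with last entry zero give a matrix $H_g$ with $n-1$ columns and rank $n-1$. The inequalities of $S$ that do not involve $x_n$ define an $H_g$-polyhedron $S_g$, the *cross-section* of $S$ along $g$. By (c),

$$x\in S^{(t)}\quad\Longrightarrow\quad\bar x\in S_g^{(t)}.\tag{3}$$

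When $n=1$, conditions on the cross-section are void.

**Lemma 4.** *Let $S$ be an $H$-polyhedron, $g$ a circuit of $H$, and $d=D(H)/\|Hg\|_\infty$. Then*

(i) *$D(H_g)\le d$, and*

(ii) *if $y\pm nd\,g\in S$ and $\bar y\in(S_g)_I$, then $y\in S_I$.*

**Proof.** Note that $d\ge1$, which settles the case $n=1$. Let $h_0$ be a row with $|h_0g|=L:=\|Hg\|_\infty$. Adjoining $h_0$ to $n-1$ rows with last entry zero multiplies the corresponding subdeterminant of $H_g$ by $\pm L$. This proves (i).

For $u\in\mathbb R^{n-1}$, let $\ell(u)$ be the unique vector with first coordinates $u$ and $h_0\ell(u)=0$. We claim that

$$\|H\ell(f)\|_\infty\le d\quad\text{for each circuit } f \text{ of } H_g.\tag{4}$$

Let $F$ consist of $n-2$ independent rows of $H$ with last entry zero whose truncations are orthogonal to $f$. Define $r$ by $ar=\det(a;F;h_0)$ for all row vectors $a$. Then $h_0r=0$, $Fr=0$ and $\|Hr\|_\infty\le D(H)$. Expansion along the last column shows that $\bar r/L$ is integral and nonzero. It is therefore a nonzero integral multiple $qf$ of $f$. Thus $r=Lq\,\ell(f)$, which gives (4).

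Now write $\bar y=\sum\alpha_zz$ as in Lemma 3, applied to $S_g$, and put $p_z=y+\ell(z-\bar y)$. Then $y=\sum\alpha_zp_z$. Since $z-\bar y$ is a convex combination of differences $z-z'$, (4) gives $\|H(p_z-y)\|_\infty\le(n-1)d$.

Round the last coordinate of $p_z$ up or down. The resulting integral points satisfy the inequalities of $S$ that do not involve $x_n$. Any other inequality, with left-hand side $h$, has slack at least $nd|hg|$ at $y$. Its value at the rounded points differs from that at $y$ by at most $(n-1)d+|hg|\le nd|hg|$. Hence each $p_z$ lies in $S_I$, and so does $y$. □

A first consequence concerns Dantzig–Wolfe relaxations. Proximity for these was studied by Cslovjecsek et al. [8] for block-structured matrices. Here the subsystems may overlap arbitrarily.

**Corollary 5.** *Let $Q$ be the intersection of $P$ with the integer hulls of any collection of subsystems of $Ax\le b$. If $Q\ne\emptyset$, then $\operatorname{prox}(P,Q)\le2n^2\Delta$.*

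**Proof.** We check the hypothesis of Lemma 1 with $H=\hat A$ and $\rho=2n\Delta$. Given $x$, $g$ and $\lambda$ as there, we have $\lambda\ge2nd$ for $d=\Delta/\|\hat Ag\|_\infty$. If $S$ is the polyhedron of one of the subsystems, then $x\in S_I$ gives $\bar x\in(S_g)_I$, so $x+nd\,g\in S_I$ by Lemma 4. Hence $x+nd\,g\in Q$. □

## 4. Bounds on the Chvátal rank

To exploit Lemma 4(i) we need a rank bound linear in the subdeterminants, whereas the method of [6] gives $n^{O(n)}\Delta^{n+1}$ (see [10]). We adapt the scaling method of Eisenbrand and Schulz [11]. Plain scaling loses a logarithmic factor, which Del Pia [9] removed for polytopes in the unit cube. The next lemma avoids this loss in our setting.

**Lemma 6.** *For $y\in\mathbb R^k$, let $\eta_i$ be the least $l_\infty$-distance from $\theta y$ to $\mathbb Z^k$ over $3^{-i}\le\theta\le3^{1-i}$. Then $\eta_1+\dots+\eta_N\le\frac32k$ for every $N$.*

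**Proof.** Each $\eta_i$ is at most $\frac12$. Fix $0<\eta<\frac12$ and let $I=\{i\le N:\eta_i>\eta\}$. For $X\subseteq I$ put $\theta_X=\sum_{i\in X}2\cdot3^{-i}$. If $i$ is the first index at which $X$ and $X'$ differ, then $3^{-i}\le|\theta_X-\theta_{X'}|\le3^{1-i}$. So the cubes of side $\eta$ centred at the points $\theta_Xy$ are disjoint in $\mathbb R^k/\mathbb Z^k$. Comparing volumes gives $|I|\le k\log_2(1/\eta)$. Integrating over $\eta$ gives $\sum\eta_i\le k/\ln2$. □

**Lemma 7.** *Let $S\subseteq\mathbb R^n$ be an $H$-polyhedron with $S_I\neq\emptyset$, and let $t_0\ge0$ and $\gamma\ge1$ be integers. Suppose that for all $t\ge t_0$, every face of $S^{(t)}$ disjoint from $S_I$ has rank at most $\gamma$. Then $S$ has rank at most $t_0+40n^4\gamma\,\kappa(H)$.*

**Proof.** We first recall the argument of [6, Corollary 9]. Let $c$ be integral and $t\ge t_0$, and suppose that the maxima of $cx$ over $S^{(t)}$ and $S_I$ differ by at most $\delta$. One round rounds the upper bound down to an integer. While this bound exceeds the integer optimum, $\gamma$ rounds remove the face attaining it, by (a), and one more lowers it by one. So the maxima agree after at most

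$$1+2\gamma\delta\tag{5}$$

further rounds.

Put $\kappa=\kappa(H)$, $K=n^2\kappa$ and $\tau=40n\gamma K$. Let $Bx\le b_B$ be $k$ linearly independent inequalities of $S$, all tight at some $v\in S$, and let $s(x)=b_B-Bx$. For $u\in\mathbb R^k_+$ define
$$\phi_t(u)=\min_{x\in S^{(t)}}us(x),\qquad \phi(u)=\min_{x\in S_I}us(x),\qquad\delta_t=\phi-\phi_t\ge0.$$
We prove by induction on $k$ that $\delta_t\equiv0$ for $t\ge t_0+k\tau$. This suffices. Indeed, $S$ and $S_I$ have the same recession cone, and by linear programming duality every objective bounded on $S$ has the form $uB$ for some such $B$ and $u$.

The case $k=0$ is trivial. Let $k\ge1$ and $t\ge t_0+(k-1)\tau$. For integral $z\in S$, write $z-v=\sum\lambda_jg^j$ conformally. Then $z'=z-\sum\lfloor\lambda_j\rfloor g^j$ lies in $S$, with $s(z')\le s(z)$ and $\|s(z')\|_\infty\le n\kappa$. Hence $\phi(u)=\min_{\sigma\in\Sigma}u\sigma$ for a finite set $\Sigma\subseteq[0,n\kappa]^k$ with integral differences.

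By induction, $\phi_t=\phi$ wherever a component of $u$ vanishes. Along a ray parallel to the $j$th axis and starting at $u_j=0$, both functions are concave and nondecreasing. They agree at its start, and $\phi_t\le\phi$. All slopes of both therefore lie in $[0,n\kappa]$, and so

$$|\delta_t(u)-\delta_t(u')|\le K\|u-u'\|_\infty.\tag{6}$$

The cones $\{u\ge0:u\sigma\le u\sigma'\text{ for all }\sigma'\in\Sigma\}$, $\sigma\in\Sigma$, cover $\mathbb R^k_+$. On each of them $\phi$ is linear, so $\delta_t$ is convex and positively homogeneous. It is thus enough to make $\delta_t$ vanish at their generators. By Cramer's rule these may be taken to be integral vectors $y$ with $\|y\|_\infty\le K^n\le3^N$, where $N=nK$.

Fix such a $y$. For $1\le i\le N$, let $\theta_i$ attain $\eta_i$ in Lemma 6, and round $\theta_iy$ componentwise to a nearest integral vector $u^i\ge0$. Put $\theta_0=1$, $\eta_0=0$ and $u^0=y$. Since $\|u^N\|_\infty\le3$, (6) gives $\delta_t(u^N)\le3K$. Once $\delta_t(u^i)=0$, we compare $u^{i-1}$ with $(\theta_{i-1}/\theta_i)u^i$ and use $\theta_{i-1}/\theta_i\le9$ to obtain
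$$\delta_t(u^{i-1})\le K(\eta_{i-1}+9\eta_i).$$
Apply (5) to the objectives $u^NB,\dots,u^0B$ in turn. By Lemma 6, $\delta_t(y)$ vanishes after at most $N+1+2\gamma K(3+15n)\le\tau$ further rounds. The same rounds serve all generators. □

The next lemma gives a value of $\gamma$ that is polynomial in the dimension. It combines a convex potential with a transference theorem, as Bhardwaj and Narayanan [2] do for split cuts. We use Banaszczyk's theorem [1] in the form stated in [2, Lemma 2]: for a Euclidean norm $|\cdot|$ on $\mathbb R^n$ with dual norm $|\cdot|_*$, and $x\notin\mathbb Z^n$, there is a nonzero integral $\pi$ with
$$\operatorname{dist}(\pi x,\mathbb Z)\ge|\pi|_*\operatorname{dist}(x,\mathbb Z^n)/(6n).$$

**Lemma 8.** *Let $|u|=\|Eu\|_2$, where $E$ is integral with $n$ columns and rank $n$. If a polytope $G$ has diameter at most $R$ and distance at least $1$ from $\mathbb Z^n$ in this norm, then its rank is at most $256n^2R^2+1$.*

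**Proof.** Fix $o\in G$, put $N=64n^2$, and let $x\in G^{(t+1)}$. Take $\pi$ as above and multiply it by $\lfloor1/(2\operatorname{dist}(\pi x,\mathbb Z))\rfloor$. Then $\operatorname{dist}(\pi x,\mathbb Z)\ge\frac14$ and $|\pi|_*\le3n$.

Let $\langle\cdot,\cdot\rangle$ be the inner product of the norm. Express the linear form $N\langle x-o,\cdot\rangle$ in terms of $n$ independent rows of $E$ and round the coefficients. This gives an integral $c_0$ within dual distance $\sqrt n/2$ of that form. One of $c_0$ and $c_0+\pi$, call it $c$, satisfies $\lceil cx\rceil-cx\ge\frac14$, and it is within dual distance $4n$ of the form. Since $x$ satisfies all cuts of $G^{(t)}$, some $y\in G^{(t)}$ has $cy\ge\lceil cx\rceil$. Thus

$$\tfrac14\le c(y-x)\le\tfrac N2\left(|y-o|^2-|x-o|^2\right)-\tfrac N2|y-x|^2+4n|y-x|.$$

The last two terms total at most $\frac18$, so $|x-o|^2\le|y-o|^2-1/(4N)$. The maximum of $|x-o|^2$ starts at $R^2$ or less, and falls by at least $1/(4N)$ in each round until no point remains. □

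**Theorem 9.** *There is an absolute constant $C\ge2$ such that every $H$-polyhedron $S\subseteq\mathbb R^n$ has rank at most*

(i) *$40n^4\gamma_n\,\kappa(H)$, and at most*

(ii) *$Cn^{13}D(H)^3$.*

**Proof.** Part (i) follows from (b) and Lemma 7 with $t_0=0$.

For (ii), fix an integer $D$, and let $T_n$ be the largest rank in $n$ variables when $D(H)\le D$, with $T_0=0$. Let $t\ge t_0=T_{n-1}+1$, and let $G$ be a nonempty face of $S^{(t)}$ disjoint from $S_I$.

For $x,x'\in G$, write $x'-x=\sum\lambda_jg^j$ conformally. The midpoint $y$ satisfies $y\pm\frac12\lambda_jg^j\in S$. By (3) and Lemma 4(i), it projects into the integer hull of every cross-section. As $y\notin S_I$, Lemma 4(ii) forces $\lambda_j\|Hg^j\|_\infty<2nD$. Hence $\|H(x'-x)\|_\infty\le2n^2D$.

Let $B$ consist of $n$ rows of $H$ with largest absolute determinant. By Cramer's rule, $\|Hu\|_\infty\le\|Bu\|_1\le\sqrt n\|Bu\|_2$ for all $u$. Scaling an objective that exposes $G$, choose an integral $c$ that is constant on $G$, with value at least $cz+1$ for all $z\in S_I$. If $S_I=\emptyset$, take $c=0$. Let $E$ consist of $n$ copies of $B$ and the row $c$.

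In the resulting norm, $G$ has diameter at most $2n^3D$. Its distance from each integral $z$ is at least $1$. If $z\in S$, the row $c$ shows this. Otherwise $z$ violates an inequality $hx\le\beta$ of $S$, while $hx\le\lfloor\beta\rfloor$ holds on $G$.

By Lemma 8, $G$ has rank at most $\gamma=1025n^8D^2$. If $S_I=\emptyset$ we apply this to $G=S^{(t_0)}$, and otherwise we use Lemma 7. In both cases $T_n\le T_{n-1}+1+40n^4\gamma D$, and (ii) follows. □

## 5. Proximity results for closures

We can now combine the speed bound (2) with the rank of the cross-sections. Put
$$M=\min\{40n^4\gamma_n,\ Cn^{13}\Delta^2\}.$$

**Theorem 10.** *For every $b$ and every $t\ge1$ with $P^{(t)}\ne\emptyset$,*
$$\operatorname{prox}(P,P^{(t)})\le\min\{t,M\}\,n\Delta.$$

**Proof.** The bound $tn\Delta$ is Theorem 2. For the other bound, we check the hypothesis of Lemma 1 with $H=\hat A$ and $\rho=M\Delta$. Let $x\in P^{(t)}$ and $x+\lambda g\in P$, where $g$ is a circuit and $\lambda\|g\|_\infty\ge M\Delta$. With $d=\Delta/\|\hat Ag\|_\infty$ we have $\lambda\ge Md$.

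If $t\le Md$, then (2) gives $x+\varepsilon g\in P^{(t)}$ for some $\varepsilon>0$.

Suppose $t>Md$. By Lemma 4(i), $\kappa(H_g)\le D(H_g)\le d\le\Delta$, so the cross-section $P_g$ has rank at most $Md$ by Theorem 9. Then (3) gives $\bar x\in(P_g)_I$. Since $M\ge2n$, Lemma 4(ii) applies to $y=x+nd\,g$ and shows that $y\in P_I\subseteq P^{(t)}$. □

For fixed $n\ge2$ the order $\Delta$ is best possible. To see this, minimize $x_n$ subject to $x_n\ge\Delta\sum_{j<n}x_j$ and $x_j\ge\frac12$ for $j<n$. The first round moves the optimum by $(n-1)\Delta/2$.

Theorems 1 and 5 of [6] now carry over to all closures.

**Corollary 11.** *Suppose that $w$ is bounded above on $P$ and that $x$ maximizes $w$ over $P^{(t)}$.*

(i) *If $P_I\ne\emptyset$, some optimal integral solution is within $l_\infty$-distance $(M+1)n\Delta$ of $x$.*

(ii) *If $R=\{y:Ay\le b'\}$ and $R^{(t')}\ne\emptyset$, some maximizer of $w$ over $R^{(t')}$ is within $l_\infty$-distance $n\Delta(\|b-b'\|_\infty+2M)$ of $x$.*

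**Proof.** Theorem 10 gives a maximizer $v$ over $P$ within $Mn\Delta$ of $x$. By [6, Theorem 1], an optimal integral solution lies within $n\Delta$ of $v$, proving (i). By [6, Theorem 5(i)], a maximizer over $R$ lies within $n\Delta\|b-b'\|_\infty$ of $v$. Applying Theorem 10 to $R$ proves (ii). □

The proof in [6] uses $\Delta$ only to bound circuits. If $A$ has rank $n$ and its circuits satisfy $\|g\|_\infty\le\kappa$, it gives $\operatorname{prox}(P,P_I)\le n\kappa$. This stronger statement fails for the intermediate closures.

**Theorem 12.** (i) *If $A$ has rank $n$ and $\|g\|_\infty,\|Ag\|_\infty\le\kappa$ for all its circuits $g$, then $\operatorname{prox}(P,P^{(t)})\le40n^5\gamma_n\kappa^2$ whenever $P^{(t)}\ne\emptyset$.*

(ii) *For each integer $k\ge1$ there is such a system with $n=3$ and $\kappa=4k$, and an objective whose unique maximizers over $P$ and $P^{(k)}$ are at $l_\infty$-distance at least $k^2/2$.*

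**Proof.** By Theorem 9(i) we may assume $t\le40n^4\gamma_n\kappa$. Then (2) and Lemma 1, with $H=A$, give (i).

For (ii) we add a variable to Chvátal's triangle [4]. Let $P$ be given by
$$2z\le p,\qquad p\le2kq,\qquad p\le2k(1-q),$$
written in the unimodularly equivalent variables $x=(p,\ q+k(p-2z),\ z)$. In these variables the circuits are, up to sign, $(0,-2k,1)$ and $(2k,\pm1,k)$, and each has $\|Ag\|_\infty\le4k$. By (c), we may compute closures in the variables $(p,q,z)$.

Let $r$ denote $p$ or $z$, and suppose $r\le j\min\{q,1-q\}$ is valid for an integer $j\ge1$. Then $r-(j-1)q\le\frac12$ and $r-(j-1)(1-q)\le\frac12$ are valid, so one round replaces $j$ by $j-1$. Initially $j=2k$ for $p$ and $j=k$ for $z$. Hence $P^{(k)}$ satisfies
$$p\le k\min\{q,1-q\},\qquad z\le0.$$

Next, $v_t=(k-\frac t2,\frac12,0)$ lies in $P^{(t)}$ for $0\le t\le k$. This is clear for $t=0$. Assume it for some $t<k$, and consider a cut of $P^{(t)}$ with left-hand side $c$. If $c_1\le0$, then $v_{t+1}$ satisfies the cut because $(0,\frac12,0)\in P_I$ does. If $c_1\ge1$, then $cv_{t+1}\le cv_t-\frac12\le\lfloor cv_t\rfloor$, since $cv_t$ is half-integral.

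Thus $p+z$ has the unique maximizer $(\frac k2,\frac12,0)$ over $P^{(k)}$, where $x_2=\frac12+\frac{k^2}2$. Over $P$ its unique maximizer is $(k,\frac12,\frac k2)$, where $x_2=\frac12$. □

The optimal integral solutions in this example have $x_2\in\{0,1\}$. So complete rounds of cuts take this coordinate from $\frac12$ to about $k^2/2$, and later bring it back.

For a simplicial cone with integral data and determinant $\pm d$, Gomory [13] showed that some optimal integral solution has total slack at most $d-1$. Our last result is an analogue for closures, and needs no rank estimate. It also covers the *split closure* [7], the intersection of the sets $\operatorname{conv}\{x\in S:\pi x\le\pi_0\text{ or }\pi x\ge\pi_0+1\}$ over integral $(\pi,\pi_0)$. This is a polyhedron [7], and it satisfies (c) because these disjunctions pull back under integral affine maps.

**Theorem 13.** *Let $A$ be square and nonsingular, $b$ integral, and $d=|\det A|$. Let $Q$ be any iterated Chvátal or split closure of $P$. Every $w$ bounded above on $P$ has a maximizer $x$ over $Q$ with $\|b-Ax\|_1\le d^{\log_23}-1$. If $d$ is squarefree, the bound improves to $d-1$.*

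**Proof.** We use the coordinates $s=b-Ax$. Then $P=\mathbb R^n_+$, and the integral points form $b+\Lambda$, where $\Lambda=A\mathbb Z^n$. We are minimizing $us$, and may assume $0\le u_1\le\dots\le u_n$. Take a Hermite basis $v^1,\dots,v^n$ of $\Lambda$, so that $v^i_k=0$ for $k>i$, $v^i_i=l_i\ge1$, and $0\le v^i_k<l_k$ for $k<i$. Then $\prod l_i=d$. Choose $s^0\in b+\Lambda$ with $0\le s^0_k<l_k$ for all $k$.

Fix $j\in\{0,\dots,n\}$. Let $\Pi$ be the projection onto $V=\mathbb R^j\times\{0\}$ along $v^{j+1},\dots,v^n$. The map $s\mapsto s-\Pi(s-s^0)$ sends $b+\Lambda$ into itself and has the form
$$T_j(s)=\Big(r^0+\sum_{i>j}s_ir^i,\ s_{j+1},\dots,s_n\Big),\qquad r^i\in\mathbb R^j.$$
Since each $s_i$ is integral on $b+\Lambda$, this property survives adding integral multiples of $v^j,\dots,v^1$ to any $r^i$. So we may arrange that $0\le r^i_k<l_k$. If $l_k=1$, then $r^i_k=0$, because the $k$th coordinates of $s^0$ and of all basis vectors other than $v^k$ vanish. Thus

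$$0\le r^i_k\le l_k^*-1,\tag{7}$$

where $l^*_k=1$ if $l_k=1$, and $l_k^*=l_k+1\le l_k^{\log_23}$ otherwise.

If $d$ is squarefree, put $d'=l_1\cdots l_j$ and $d''=d/d'$, and take integers $\alpha,\beta$ with $\alpha d'+\beta d''=1$. Replace $\Pi$ by $\alpha d'\Pi_0+\beta d''\Pi$, where $\Pi_0$ is the coordinate projection onto $V$. This is again a projection onto $V$. It maps $\Lambda$ into $\Lambda$, since $d'(V\cap\mathbb Z^n)\subseteq\Lambda$. It is integral, since $d''\mathbb Z^n\subseteq(V\cap\mathbb Z^n)+\sum_{i>j}\mathbb Zv^i$. The vectors $r^i$ are now integral, so after reduction (7) holds with $l_k^*=l_k$.

In either case $T_j$ maps $P$ into $P$, and hence $Q$ into $Q$ by (c). Let $s$ be optimal over $Q$. For $0\le k\le n$ put $\sigma_k(s)=1+\sum_{i>k}s_i$ and $L_k=l_1^*\cdots l_k^*$, and choose $j$ to minimize $L_j\sigma_j(s)$. For $k\le j$, (7) gives
$$\sigma_k(T_js)\le\Big(1+\sum_{k<i\le j}(l_i^*-1)\Big)\sigma_j(s)\le\frac{L_j}{L_k}\,\sigma_j(s)\le\sigma_k(s),$$
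while $\sigma_k(T_js)=\sigma_k(s)$ for $k\ge j$. With $u_0=0$ we have $us=\sum_{k<n}(u_{k+1}-u_k)(\sigma_k(s)-1)$, so $T_js$ is also optimal. Finally,
$$1+\|T_js\|_1=\sigma_0(T_js)\le L_j\sigma_j(s)\le L_n,$$
which is the required bound. □

**Remarks.** (1) We have not determined the best dependence on $n$ in Theorem 10. The bound $40n^5\gamma_n\Delta$ is polynomial in $n$ apart from the factor $\gamma_n$, so any improvement of (b) carries over directly. Our examples do not exclude a bound $O(n\Delta)$ for complete rounds.

(2) The proof of Theorem 10 does not extend to split closures, because (2) fails for them: one split removes the whole apex of Chvátal's triangle. We leave open whether the theorem itself holds for split closures of general polyhedra.
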